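# Computing Good Local Optima by Cutting a Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clustering is locally good if no point has an outsider as close to it as its own center. Bakshi and Awasthi gave a polynomial time algorithm for finding such a clustering when a minimum cluster size is known but the number of clusters is not. We give a short proof of their theorem, by an algorithm that makes one pass over the edges of a minimum spanning tree. The proof dispenses with their assumption on good points, and returns a clustering that cannot be split further on every instance. We also examine their companion theorem, in which $k$ is given. It has a short proof when the promised clustering is the global optimum. Without this restriction, we show that it implies P = NP.

## 1 Introduction

Optimal clusterings are hard to compute, so it is reasonable to ask instead for one in which each point is content with its center. Bakshi and Awasthi [3] formalized this goal. Their algorithm builds a nearest neighbor graph at every scale, looks for cliques, and repairs the resulting candidates with laminarity and stability checks. Its analysis must control the edges between clusters of different sizes, and for this purpose assumes that half the points of each cluster act as centers. We take up the following question:

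*Is local goodness alone enough to make these clusterings easy to find?*

The answer depends on whether we prescribe the minimum size of the clusters or their number.

**The case of unknown $k$:** Our main result is a simple proof of [3, Theorem 2.1]. All stable clusters are subtrees of one minimum spanning tree, so we only have to decide which edges to cut. We work upwards from the leaves, and cut an edge whenever both of its sides can still be clustered. Under the hypothesis used in the analysis in [3], it even suffices to cut whenever the lower side is large and stable.

**The case of known $k$:** We do not prove [3, Theorem 2.2] as literally stated, because that statement is false unless P = NP. We prove this, and we prove the version in which the promised clustering is optimal. The main result depends on neither argument.

### 1.1 Related Work

The closest work is that of Makarychev and Makarychev [9], published with Angelidakis in [2]. They solve 2-perturbation resilient instances by showing that the optimal clusters are subtrees of a minimum spanning tree and then minimizing the cost by dynamic programming. The subtree property in our Lemma 3.1 is their Lemma 4.1, and our Theorem 2.2 is essentially their result. We reprove both. What we add is a way to enforce stability and minimality when no objective function singles out the answer.

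Cutting a tree greedily from the leaves is a classical technique [8], and our outer loop is the usual reduction from search to decision. The algorithm of [3] extends the linkage procedure of Balcan and Liang [5]. A pruning step like rule (i) of our Algorithm 2 appears in the work of Bakshi and Chepurko [4]. Our hardness proof begins with the standard reduction from Clique to partially ordered knapsack [6, 7]. Ahmadi et al. [1] proved hardness for a different notion of stability, based on average distances.

## 2 Notation and Preliminaries

Let $(S,d)$ be a metric space with $n$ points. A clustering is a partition of $S$. As in [3], centers are data points.

**Definition 2.1** (Stability)**.** A set $C\subseteq S$ is *stable* if it has a *center* $c\in C$ such that
$$d(p,c)<d(p,q)\qquad\text{for all } p\in C,\ q\in S\setminus C.$$
A clustering is *locally good* if all its clusters are stable.

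Fix a minimum cluster size $r$, where $1\le r\le n$.

**Definition 2.2** (Tilings)**.** A *tile* is a stable set with at least $r$ points. A *tiling* of $X\subseteq S$ is a partition of $X$ into tiles, and $X$ is *tileable* if it has one. A tiling is *minimal* if none of its tiles can be partitioned into two or more tiles. It is *strongly minimal* if none of its tiles properly contains a tile.

The tilings of $S$ are thus the locally good clusterings that meet the size bound. The following is a standing assumption in [3]. None of our algorithms needs it.

**Property 2.1.** *Call the half of each cluster nearest to its center good. Then $d(p,g)<d(p,g')$ whenever $g$ is a good point of the cluster of $p$ and $g'$ is a good point of another cluster.*

We can now state the main theorem.

**Theorem 2.1.** *There is a polynomial time algorithm that takes $(S,d)$ and $r$ as input and has the following guarantees.*

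*(a) It always outputs a minimal tiling of $S$.*

*(b) If $S$ has a strongly minimal tiling, it outputs exactly that tiling.*

Theorem 2.1 of [3] assumes that a minimal solution with Property 2.1 exists, and asks for a locally good clustering. Part (a) gives this with no assumption. It also makes the output minimal, which matters because the single cluster $S$ is vacuously stable. The analysis in [3, Section 3] further assumes that the clusters have no large stable subsets, and aims to extract those very clusters. Part (b) is this exact recovery statement.

The minimality conditions in [3] speak of pieces with more than $r$ points, whereas we also count pieces with exactly $r$. This only strengthens (a). In (b) it is needed for the target to be determined: otherwise, for $n=2$ and $r=1$, both clusterings would qualify.

Theorem 2.2 of [3] asserts that a locally good $k$-clustering can be found in polynomial time whenever one is promised to exist. There are two readings, according to whether the promised clustering is also optimal.

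**Theorem 2.2** (cf. [9])**.** *If the optimal $k$-median or $k$-means clustering is unique and locally good, it can be found in polynomial time.*

**Theorem 2.3.** *Unless P = NP, no polynomial time algorithm, given $(S,d)$ and $k$, finds a locally good clustering with exactly $k$ clusters whenever one exists. This holds even if all distances are distinct, the promised clustering has Property 2.1, and each of its centers minimizes the $k$-median (or $k$-means) cost of its cluster.*

## 3 Algorithm and Analysis for Theorem 2.1

Let $T$ be a minimum spanning tree of $(S,d)$, rooted anywhere, and let $T_v$ consist of $v$ and its descendants. A set is *connected* if it induces a subtree of $T$. Removing an edge from a forest splits its component into two *sides*, and the *lower* side is the one containing the child.

**Algorithm 1: Main**

```
Input: Metric space (S,d), minimum size r
F ← T
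for each non-root vertex v, children before parents do
    e ← the edge from v to its parent
    if both sides of e in F are tileable then delete e from F
return the components of F
```

To test whether a connected set $X$ is tileable, we treat the sets $X_v=X\cap T_v$ in turn. For each, we guess the center of the tile containing $v$ and discard the points that cannot belong to that tile.

**Algorithm 2: Tileable**

```
Input: Connected set X
for each v ∈ X, children before parents do
    for each c ∈ X_v do
        C ← X_v
        while some p ∈ C satisfies
              (i)  d(p,q) ≤ d(p,c) for some q ∈ S \ C, or
              (ii) p has an unmarked child in X \ C
        do remove p from C
        if v ∈ C and |C| ≥ r then mark v
return whether the top vertex of X is marked
```

### 3.1 Analysis

We first relate stable sets to the tree.

**Lemma 3.1.** *Every stable set is connected. Hence, if a connected set $X$ is tiled and a tree edge $e$ joins two different tiles, both sides of $e$ in $X$ are tileable.*

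*Proof.* Let $C$ be stable with center $c$, let $p\in C\setminus\{c\}$, and let $q$ follow $p$ on the tree path to $c$. Then $d(p,q)\le d(p,c)$, since otherwise replacing $pq$ by $pc$ would give a lighter spanning tree. Stability gives $q\in C$. Repeating this step, the whole path lies in $C$.

A tile meeting both sides of $e$ would therefore contain both ends of $e$. No tile does, so each side is a union of tiles. □

We now prove the theorem, taking for granted that the tileability test is correct and efficient. Lemma 3.2 will supply this.

*Proof of Theorem 2.1.* (a) The set $S$ is a tile, so every component of $F$ is tileable at all times. Suppose that a final component $X$ has a tiling with two or more tiles. Some edge $e$ of $X$ joins different tiles, and by Lemma 3.1 both of its sides in $X$ are tileable. When $e$ was examined, each of its sides consisted of one of these two sets together with whole final components, and so was tileable. Then $e$ would have been deleted, a contradiction. Thus each final component is a single tile that cannot be split.

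(b) Fix a strongly minimal tiling, whose clusters are connected by Lemma 3.1. Call a tree edge *crossing* if it joins two of these clusters. We show by induction that an examined edge is deleted exactly when it is crossing. Let $e$ join $v$ to its parent, and let $C$ be the cluster of $v$. The edges below $v$ have all been examined, so the lower side of $e$ is $C\cap T_v$.

**Case 1:** $e$ is crossing. Its lower side is $C$ and its upper side is a union of clusters, so $e$ is deleted.

**Case 2:** $e$ is not crossing. Its lower side is a proper subset of $C$ and hence contains no tile, so $e$ is kept. □

**Lemma 3.2.** *Algorithm 2 marks $v$ if and only if $X_v$ is tileable. It takes $O(n^4)$ time, so Algorithm 1 takes $O(n^5)$ time.*

*Proof.* Assume the claim for the proper descendants of $v$.

Suppose that $v$ is marked because of $c$ and $C$. Rule (i) no longer applies, so $c\in C$ (otherwise take $q=c$) and $C$ is a tile. Since $C$ is connected and contains $v$, the rest of $X_v$ is the disjoint union of the sets $X_w$, over the vertices $w\in X\setminus C$ with parent in $C$. These vertices are marked, since rule (ii) no longer applies. So $X_v$ is tileable.

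Conversely, take a tiling of $X_v$, let $A$ be the tile containing $v$, and consider the round in which $c$ is its center. As long as $A\subseteq C$, neither rule applies to a point $p\in A$. For (i), this is the stability of $A$. For (ii), any child $w\in X\setminus A$ of $p$ has $X_w$ tileable by Lemma 3.1, and so is marked. Thus all of $A$ survives, and $v$ is marked.

There are at most $n^2$ pairs $(v,c)$. Each while loop takes $O(n^2)$ time if every point outside $C$, whether initially or after removal, is checked once against all $p$. □

This completes the proof of the main theorem.

**Remark.** Exact recovery does not require Algorithm 2. The two cases in the proof of (b) remain valid if we simply *delete $e$ when its lower side is a tile*. To check this, compute each point's distance to the complement and try every center. The total time is then $O(n^3)$. The same proof works if the center of a tile is required to minimize its $k$-median or $k$-means cost.

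## 4 Algorithm and Analysis for Theorem 2.2

We use a condensed form of the dynamic program of [9]. Put $\rho=1$ for $k$-median and $\rho=2$ for $k$-means. A labeling $f:S\to S$ costs $\sum_p d(p,f(p))^\rho$, and it *cuts* the tree edges whose ends have different labels. Below, $[c\ne c']$ is 1 if $c\neq c'$ and 0 otherwise.

**Algorithm 3: KnownK**

```
Input: Metric space (S,d), number of clusters k
for each vertex v, children before parents do
    M_v(c,j) ← d(v,c)^ρ for all c ∈ S and 0 ≤ j < k
    for each child w of v, update all entries simultaneously:
        M_v(c,j) ← min { M_v(c,i) + M_w(c',i') : c' ∈ S, i + i' + [c ≠ c'] ≤ j }
trace back a labeling f attaining min_c M_root(c, k−1)
extend its set of labels to k centers, and assign each point to a nearest one
```

### 4.1 Analysis

*Proof of Theorem 2.2.* By induction over the updates, $M_v(c,j)$ is the least cost of labeling $v$ and its child subtrees processed so far, with $f(v)=c$ and at most $j$ cut edges. So in polynomial time we find a cheapest labeling $f$ that cuts at most $k-1$ edges.

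By Lemma 3.1, labeling each point by its optimal center cuts $k-1$ edges. Hence $f$ costs at most the optimum. It uses at most $k$ labels, and the last step cannot raise the cost. By uniqueness, the output is the optimal clustering. □

## 5 Limitations of prior work

The dynamic program of [9] never tests stability. Its output in Theorem 2.2 is locally good only because the optimum is, so it does not by itself give Theorem 2.1.

Theorem 2.2 of [3], read literally, promises exactly $k$ stable clusters without any appeal to optimality. The obstacle appears when Definition 2.1 is written as a closure rule:
$$p\in C\ \text{ and }\ d(p,q)\le d(p,c)\quad\Longrightarrow\quad q\in C. \tag{1}$$
Finding the largest subset closed under such rules is easy, and Algorithm 2 needs nothing more. Prescribing $k$, however, can force us to find a closed set of one particular size, which is NP-hard. Appendix A turns this observation into a proof of Theorem 2.3.

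## 6 Conclusion and Future Work

Given a minimum cluster size, one pass over a minimum spanning tree finds a minimal locally good clustering, and recovers the strongly minimal one if it exists. Prescribing the number of clusters instead makes the problem NP-hard. It would be useful to know whether part (a) of Theorem 2.1 can be achieved in cubic time, and whether prescribing $k$ remains hard in Euclidean spaces of fixed dimension.

## A Appendix

We prove Theorem 2.3 by reduction from the NP-complete problem of deciding whether a graph $G=(V,E)$ has a clique of size $t$ [6]. We may assume that $2\le t\le |V|$ and $\binom t2\le |E|$.

Let $W=|E|+1$. Form a digraph with a directed cycle of length $W$ for each vertex of $G$. For each edge of $G$, add a node with one arc into the cycle of each endpoint. Number the nodes $1,\dots,N$, and call a set of nodes *closed* if no arc leaves it.

A closed set consists of $a$ whole cycles and $b<W$ edge nodes whose endpoints are among the corresponding $a$ vertices. Its size equals $s=tW+\binom t2$ exactly when $a=t$ and $b=\binom t2$. So a closed set of size $s$ exists if and only if $G$ has a $t$-clique.

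Put $k=N-s+1$ and $m=3N+1$, so that $m>3k$. The space $S$ consists of *blocks* $B_1,\dots,B_N$ of $m$ points each and a *hub* block $B_0$ of $30Nm$ points. Arrange each block in a ring. Choose points $h_i\in B_0$ and $a_i\in B_i$ for each node $i$, and points $x_{ij}\in B_i$ and $y_{ij}\in B_j$ for each arc $i\to j$, all distinct. The distances are as follows.

| Pair | Distance |
|---|---|
| neighbors on a ring | 7 |
| other pairs within a block | 8 |
| $h_i$ and $a_i$ | 9 |
| $x_{ij}$ and $y_{ij}$ | 11 |
| $x_{ij}$ and any hub point | 12 |
| other pairs with exactly one hub point | 10 |
| all remaining pairs | 13 |

Perturb these values by less than $1/4$ to make them distinct. This preserves every strict comparison between table entries. All distances are within a factor of two of each other, so they form a metric.

**Lemma A.1.** *A closed set $U$ of size $s$ yields a locally good $k$-clustering with Property 2.1 and cost-minimizing centers.*

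*Proof.* Take the cluster $H=B_0\cup\bigcup_{i\in U}B_i$, and make each of the other $k-1$ blocks a cluster. Let the *core* of $H$ be $B_0$, and let each other cluster be its own core. Every point $p$ is closer to all of its cluster's core than to any point outside its cluster:

- If $p$ is in a core, the respective table entries are at most 8 and at least 9.
- If $p=x_{ij}\in H$, they are 12 and 13, because $y_{ij}\in H$.
- For any other $p\in H$, they are at most 10 and at least 11.

So any core point is a valid center. The core consists of the points nearest to such a center and holds more than half of the cluster. It therefore contains the good points, and Property 2.1 follows.

Finally, for $\rho\in\{1,2\}$, a hub center gives $H$ cost at most $(30\cdot 8.25^\rho+13.25^\rho)Nm$. Any other center gives cost at least $30\cdot 8.75^\rho Nm$, which is larger. So the best center lies in the core. □

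**Lemma A.2.** *Any locally good $k$-clustering yields a closed set of size $s$.*

*Proof.* We first show that no block $B$ is split. As $|B|>3k$, some cluster $C$ contains at least four points of $B$. Let $Z$ consist of its center $c$ and the two ring neighbors of $c$. By (1), if a point of $B\setminus Z$ lies in $C$, so do both its ring neighbors. The set $B\setminus Z$ meets $C$ and is either a path or the whole ring. Since also $c\in C$, we get $B\subseteq C$.

Let $H$ be the cluster containing the hub. The nearest point to $a_i$ outside $B_i$ is $h_i$. By (1), a cluster that contains $B_i$ and has its center outside $B_i$ must therefore be $H$. So the other $k-1$ clusters are single blocks, and $U=\{i\ge1: B_i\subseteq H\}$ has size $s$. Let $c$ now be the center of $H$.

**Case 1:** $c\in B_0$. For each $i\in U$ and each arc $i\to j$, we have $d(x_{ij},y_{ij})<d(x_{ij},c)$. Hence $j\in U$ by (1), and $U$ is closed.

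**Case 2:** $c\notin B_0$. The nearest point to $h_i$ outside the hub is $a_i$, so (1) gives $a_i\in H$ for all $i$. Then $U$ contains every node and is closed. □

*Proof of Theorem 2.3.* Suppose that such an algorithm exists. Run it on the instance above, stopping at its polynomial time bound, and check whether its output is a locally good $k$-clustering. If $G$ has a $t$-clique, the promise holds by Lemma A.1, so the check succeeds. Otherwise it fails, by Lemma A.2. This decides Clique in polynomial time. □
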